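# Hinge-Loss Saturation in Clustered Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The clustered support vector machine (CSVM) fits a hyperplane in each K-means cell. We ask whether these hyperplanes follow the Bayes boundary, and how much they gain over a majority vote in the same cells. We consider smooth problems with noisy labels and a positive input density on a convex body. As a cell shrinks, its population SVM approaches the solution set of a linear program governed by the shape of the cell. Averaged over shifts of the boundary, it asymptotically retains at least 1/27 of the excess risk of majority vote, for every convex limiting shape in every dimension. For centrally symmetric shapes the sharp constant is 1/3.

We then fix a dimension $d\ge2$ and use swap-stable K-means on the $n$ training inputs. For almost every problem in a small random smooth perturbation of one with a curved boundary, the best excess risk of CSVM has order $n^{-2/(d+2)}$, a rate that majority vote already attains. This holds even when an oracle chooses both regularization parameters and the number of clusters $k\le n/\log^2n$. Squaring the hinge loss improves the rate to $n^{-4/(d+4)}$.

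## 1 Introduction

A cheap way to classify nonlinear data is to cut the input space into cells and fit a hyperplane in each. The CSVM of Gu and Han [6] obtains the cells by K-means, fits the hyperplanes with the hinge loss, and shrinks them towards a shared weight vector. The appeal is geometric. A smooth boundary is almost flat in a cell of diameter $h$, so a hyperplane can locate it to within $O(h^2)$. A majority vote locates it only to within $O(h)$.

In this paper, we ask whether CSVM obtains this gain. When the class probabilities vary smoothly and the labels are noisy, it generically does not. Labels in a small cell on the boundary are almost fair coin flips, and the hinge risk of a fair coin is flat on $[-1,1]$. The local fit is therefore pushed to an extreme point of the set of affine functions bounded by one on the cell. These extreme points depend only on the cell.

We first make this precise for unlimited data, with constants independent of dimension and shape. We then prove a finite-sample lower bound for the full method, including the global regularization and a clustering computed from the training sample. Finally, we show that the squared hinge loss recovers the missing order.

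Our results concern growing numbers of clusters and overlapping classes. They do not conflict with the experiments in [6], which use at most twenty clusters.

Section 2 discusses earlier work, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

The first relevant line of work gives upper bounds for classifiers on partitions. Lugosi and Nobel [9] prove consistency of majority vote on K-means cells. The analysis in [6] addresses the gap between training and test error, and not the distance to the Bayes risk. Blaschzyk and Steinwart [3] study a hinge-loss Gaussian SVM in each cell. For the margin exponents of our problems, their bound is $n^{-2/(d+2)+\epsilon}$. None of these results says whether a faster rate is possible for CSVM.

The second line studies failures of the hinge loss. Rifkin, Pontil and Verri [10] characterize the samples on which a linear SVM is constant. This is the closest precedent, and the first step of Lemma 10 is a sufficient condition for their degeneracy. Ben-David et al. [2] bound the worst-case classification error of convex surrogates over linear predictors. Hamm and Steinwart [7] remark that smoothness of the class probabilities seems of little use to hinge-loss methods, whose target is a step function. We show that clustering itself produces degenerate cells along the boundary, and that they determine the learning rate.

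The third line concerns plug-in rules. Audibert and Tsybakov [1] show that local polynomial regression attains the minimax rate $n^{-4/(d+4)}$ for smoothness two, margin exponent one and $d\ge2$, under a strong density assumption. Our upper bounds adapt their reasoning to coupled fits on K-means cells.

## 3 Saturation of Clustered Support Vector Machines

We put $\tilde x=(x,1)$ and identify $w\in\mathbb R^{d+1}$ with the affine function $w(x)=w^\top\tilde x$. Norms are Euclidean, and $t_\pm=\max(\pm t,0)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the learning problem. They do not depend on $n,k,\lambda$ or $C$ unless we say so.

### 3.1 The Model

Let $y\in\{\pm1\}$ and $m(x)=\mathbb E[y\mid x]$. The excess classification risk of $f$ is
$$\mathcal E(f)=\mathbb E\big[|m(x)|\,\mathbf 1(\operatorname{sgn}f(x)\ne\operatorname{sgn}m(x))\big].$$

**Definition 1.** A problem is *regular* if:

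- the input law $P$ has a continuous positive density on a convex body $\Omega\subset\mathbb R^d$;
- $m$ is $C^2$ on a neighborhood of $\Omega$, and $\max_\Omega|m|<1$;
- $\nabla m\ne0$ on the Bayes boundary $\Gamma=\{x\in\Omega:m(x)=0\}$.

It is *curved* if, in addition, $d\ge2$ and $\Gamma$ has nonzero second fundamental form at some interior point of $\Omega$.

Regularity implies $P(|m|\le t)\lesssim t$.

**Definition 2.** Centers $c_1,\dots,c_k$ are *swap-stable* for $x_1,\dots,x_n$ if each is the mean of the inputs in its Voronoi cell, and moving any one center to another point of $\Omega$ cannot decrease $\sum_i\min_l\|x_i-c_l\|^2$.

Every global K-means optimum is swap-stable. The examples $(x_i,y_i)$ are i.i.d. For each $(n,k)$, one swap-stable solution is chosen measurably from the inputs alone. Its cells are $V_1,\dots,V_k\subset\Omega$.

CSVM predicts with $f=w_l$ on $V_l$, where the weights minimize
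$$\frac\lambda2\|w\|^2+\frac12\sum_{l=1}^k\|w_l-w\|^2+C\sum_{l=1}^kL_l(w_l),\qquad L_l(v)=\sum_{x_i\in V_l}(1-y_iv(x_i))_+.\tag{1}$$
We allow $C>0$ and $0<\lambda\le\infty$. The value $\lambda=\infty$ means $w=0$, which gives independent local SVMs.

### 3.2 Relation to Majority Vote

With a fixed partition, fixed parameters and unlimited data, the penalties in (1) become negligible. We therefore begin with minimizers of the population hinge risk in one cell.

Fix a regular problem. Let $V_j\subset\Omega$ be convex bodies whose centroids $b_j$ tend to $x_0\in\Gamma$. Suppose $h_j\to0$ and $(V_j-b_j)/h_j$ converges in Hausdorff distance to a convex body $V$. Let $u$ be uniform on $V$, with covariance $\Sigma$, and put
$$\nu=\nabla m(x_0),\qquad U=\nu^\top u,\qquad\sigma^2=\mathbb EU^2.$$

We shift the boundary by replacing $m$ with $m-t$. Let $f_{j,t}$ be a measurable choice of affine minimizer of the resulting hinge risk on $V_j$. For $t=m(b_j)+h_j\tau$, the rescaled Bayes boundary tends to the hyperplane $U=\tau$.

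**Theorem 3.** *Fix $\tau$ and let $t=m(b_j)+h_j\tau$. The affine functions $u\mapsto f_{j,t}(b_j+h_ju)$ form a bounded sequence, and every limit point solves*
$$\max\{\mathbb E[(U-\tau)f(u)]:\ f\text{ affine},\ |f|\le1\text{ on }V\}.\tag{2}$$

*(a) If $|\tau|\ge\sigma$, the unique solution is the constant $-\operatorname{sgn}\tau$.*

*(b) If $V$ is a polytope, then for almost every $(\nu,\tau)$ the solution belongs to a finite list that depends only on $V$.*

*(c) Suppose $V=-V$, and define $\tau_*>0$ by $\Sigma\nu/\tau_*\in\partial V$. For $|\tau|>\tau_*$ the solution is $-\operatorname{sgn}\tau$. For $|\tau|<\tau_*$, every solution vanishes at the center of $V$, and its gradient is an outer normal of $V$ at $\Sigma\nu/\tau_*$.*

Let $e_j(t)$ be the contribution of $V_j$ to the excess risk of $f_{j,t}$. Let $e_j^0(t)$ be the same quantity for majority vote, that is, for the best constant prediction. We compare them over all shifts for which the boundary meets the cell:
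$$Q_j=\int_{m(V_j)}e_j(t)\,dt\ \Big/\int_{m(V_j)}e_j^0(t)\,dt.$$
Hyperplanes that followed the boundary would give $Q_j\to0$.

**Theorem 4.** *For every $d$ and every limiting shape $V$, $\liminf Q_j\ge1/27$. If $V=-V$, then $\liminf Q_j\ge1/3$, and the constant $1/3$ is attained in every dimension.*

### 3.3 Excess Risk Bounds

The faces of a partition might happen to follow a particular Bayes boundary. We exclude this coincidence by an arbitrarily small perturbation.

**Definition 5.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-2,2)^d$ and equals one on $[-1,1]^d$. With independent $\omega_{j,z}$ uniform on $[-1,1]$, let
$$\theta(x)=\sum_{j\ge1}2^{-j^2}\sum_{z\in\mathbb Z^d}\omega_{j,z}\,\psi(2^jx-z).$$

Every realization of $\theta$ is $C^\infty$. It is drawn once, independently of the inputs, and does not change with $n$. Put $\kappa=1/(2(d+1)(d+2))$.

**Theorem 6.** *Let $(P,m_0)$ be regular and curved, and let $\epsilon>0$ be small enough. For almost every $\theta$, the problem with $m=m_0+\epsilon\theta$ has the following property. Almost surely, for all large $n$, CSVM on swap-stable cells satisfies*
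$$\inf_{k\le n/\log^2n}\ \inf_{\lambda,C}\ \mathcal E(f)\gtrsim n^{-2/(d+2)}.$$
*Moreover, $\inf_{\lambda,C}\mathcal E(f)\gtrsim k^{-2/d}+k/n$ for all $n^\kappa\le k\le n/\log^2n$.*

The infima are taken after the sample is drawn, so the theorem covers cross-validation and every other tuning rule within this range.

**Theorem 7.** *Consider any regular problem and swap-stable cells. Let $\mathbb E_y$ denote expectation over the labels given the inputs. Almost surely, for all large $n$:*

*(a) If $k\asymp n^{d/(d+2)}$, $\lambda=n$ and $C=n^{-2}$, then $\mathbb E_y\mathcal E(f)\lesssim n^{-2/(d+2)}$. Majority vote on the same cells satisfies the same bound.*

*(b) Replace the loss in (1) by $(1-y_iv(x_i))_+^2$. If $k\asymp n^{d/(d+4)}$ and $C$ is fixed, then for every $\lambda$ we have $\mathbb E_y\mathcal E(f)\lesssim n^{-4/(d+4)}$, with a constant depending on $C$.*

Thus the exponent in Theorem 6 is exact, and the loss is responsible for it. The reduction of CSVM to a single linear SVM in [6] applies unchanged to the squared hinge.

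## 4 Examples

**Intervals.** For $V=[-1,1]$ and $\nu=1$, we have $\tau_*=1/3$. If the Bayes threshold lies in the middle third of the cell, the limiting SVM puts its threshold at the midpoint. If it lies in an outer third, the SVM predicts one class throughout.

**Hexagons.** In a regular hexagon, for almost every $(\nu,\tau)$, the limiting SVM either is constant or cuts along one of the three long diagonals.

**Balls.** Here $\tau_*=\sigma/\sqrt{d+2}$, and (4) below gives $\liminf Q_j\ge1-\sqrt{3/(d+2)}$. In high dimension, the hyperplane gains almost nothing over majority vote.

**Polynomial pieces.** The derivation of (2) also applies to polynomials of any fixed degree. For each nonzero such polynomial $v\ge0$ on $V$, we have $\mathbb E[(U-\min_VU)v]>0$. By compactness, $\mathbb E[(U-\tau)v]>0$ for all these $v$ when $\tau$ is slightly above $\min_VU$. Taking $v=1-f$ shows that the solution is then the constant $1$, although the boundary crosses the cell. Hence $\liminf Q_j>0$ for every fixed degree.

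## 5 Conclusions and Future Work

On smooth noisy problems, hinge-loss hyperplanes in small cells are governed by the geometry of those cells. Under the assumptions of Theorem 6, this holds CSVM to the rate of majority vote whatever the global regularization, while the squared hinge gives a faster rate. It remains open whether the constant $1/3$ holds for all convex shapes, and whether Theorem 6 extends to arbitrary fixed points of Lloyd's algorithm.

## Appendix: Proofs

Write $\beta=(1-\max_\Omega|m|)/2$ and $\rho=\sqrt{(d+2)/d}>1$. We use the following result [8, Theorem 4.1]. If the uniform law on a convex body $V$ has mean zero and identity covariance, then
$$B(0,\rho)\subset V\subset B\big(0,\sqrt{d(d+2)}\big).\tag{3}$$

### A.1 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $\mathbb E_j$ denote expectation given $x\in V_j$. The hinge risk of $f$ on the cell equals
$$1-\mathbb E_j[(m-t)f]+\mathbb E_j\Big[\frac{1+(m-t)\operatorname{sgn}f}{2}\,(|f|-1)_+\Big].$$
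Since $m-t=O(h_j)$ on $V_j$, comparison with $f=0$ gives
$$\mathbb E_j(|f_{j,t}|-1)_+\lesssim h_j\,\mathbb E_j|f_{j,t}|.$$
So the rescaled minimizers are bounded, and their limit points satisfy $|f|\le1$ on $V$.

If an affine $g$ has $\max_V|g|<1$ in the rescaled coordinates, its last term in the risk vanishes for large $j$. Hence $\mathbb E_j[(m-t)f_{j,t}]\ge\mathbb E_j[(m-t)g]$. Divide by $h_j$ and pass to the limit. Such $g$ are dense in the feasible set, which proves (2).

(a) For $\tau\ne0$, the objective equals $-\tau f(q)$ with $q=-\Sigma\nu/\tau$. We have $q^\top\Sigma^{-1}q=\sigma^2/\tau^2\le1$, so $q$ is interior to $V$ by (3). A feasible affine function that equals $\pm1$ at an interior point is constant.

(b) The feasible set is a polytope. The objective vector $(\Sigma\nu,-\tau)$ selects a unique vertex for almost every $(\nu,\tau)$.

(c) Write $f(u)=a^\top u+b$. We must maximize $a^\top\Sigma\nu-\tau b$ subject to $\max_Va^\top u+|b|\le1$. Now $a^\top\Sigma\nu\le\tau_*\max_Va^\top u$, with equality for $a\neq0$ exactly when $a$ is an outer normal at $\Sigma\nu/\tau_*$. The whole budget therefore goes to $b$ if $|\tau|>\tau_*$, and to $a$ if $|\tau|<\tau_*$. ∎

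*Proof of Theorem 4.* Divide $e_j$ and $e_j^0$ by $h_jP(V_j)$ and use $\tau$ as the variable of integration. In the limit, a rule $S(u)\in\{\pm1\}$ has excess risk
$$\tfrac12\big(\mathbb E|U-\tau|-\mathbb E[(U-\tau)S]\big).$$
Solutions of (2) are nonzero, so signs converge almost everywhere along convergent subsequences. By Fatou's lemma in the numerator and bounded convergence in the denominator, it suffices to bound the limiting risks, uniformly over solutions of (2).

Majority vote predicts $-\operatorname{sgn}\tau$. Its integrated excess risk is $\mathbb E\int_0^{|U|}(|U|-\tau)\,d\tau=\sigma^2/2$. By Theorem 3(a), that of the SVM is at least $\frac12\mathbb E(|U|-\sigma)_+^2$.

Scale so that $\sigma=1$. The law of $U$ is log-concave, hence unimodal about some $a$. By Khinchine's representation, there is a random variable $W$ such that, given $W$, the variable $U$ is uniform between $a$ and $W$. From $\mathbb EU=0$ we get $\mathbb EW=-a$. Then $1=\mathbb E(a^2+aW+W^2)/3$ gives $\mathbb EW^2=3$.

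The function $(|t|-1)_+^2$ is even and nondecreasing in $|t|$. Its average over any interval with endpoint $W$ is therefore at least half its average over $[0,|W|]$. This half equals $G(W^2)$, where $G(s)=(\sqrt s-1)_+^3/(6\sqrt s)$ and $G(0)=0$. The function $G$ is $C^1$, vanishes on $[0,1]$, and has $G''(s)=(s^{-3/2}-s^{-5/2})/8\ge0$ for $s>1$. Jensen's inequality gives
$$\mathbb E(|U|-1)_+^2\ge G(3)>1/27.$$

Now let $V=-V$, with general $\sigma$. For $|\tau|<\tau_*$, Theorem 3(c) gives $\mathbb ES=0$, so $\mathbb E[(U-\tau)S]\le\mathbb E|U|$. The integrated saving over majority vote is at most
$$\frac12\int_{-\tau_*}^{\tau_*}(\mathbb E|U|-|\tau|)\,d\tau\le\frac{\sqrt3}2\sigma\tau_*-\frac{\tau_*^2}2.\tag{4}$$
Here we used Khinchine's representation with $a=0$, which gives $\mathbb E|U|=\mathbb E|W|/2\le\sqrt3\sigma/2$.

A solution $f$ at $\tau=0$ is linear, so $f(u)$ is symmetric and unimodal on $[-1,1]$. Thus $\mathbb Ef^2\le1/3$ and $\tau_*=\mathbb E[Uf]\le\sigma/\sqrt3$. The right side of (4) is then at most $\sigma^2/3$, which is two thirds of $\sigma^2/2$. Equality holds throughout when $V$ is a cube and $\nu$ is parallel to an edge. ∎

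### A.2 The Cells of K-means

From now on, $n^\kappa\le k\le n/\log^2n$ unless stated otherwise. Put $h=k^{-1/d}$ and $N=n/k$. Every $o(\cdot)$ is uniform in $k$, the cell, $\lambda$ and $C$. Let $n_l$ be the number of examples in $V_l$. Let $b_l$ and $\Sigma_l$ be the mean and covariance of the uniform law $\pi_l$ on $V_l$, and put $\mu_l=m(b_l)$.

Part (i) of the next lemma is an empirical version of a property of optimal quantizers due to Gruber [5].

**Lemma 8.** *Almost surely, for large $n$, uniformly over cells and halfspaces $H$:*

*(i) $V_l$ has diameter $\lesssim h$ and contains a ball of radius $\gtrsim h$, and $n_l\asymp N$;*

*(ii) the fraction of its inputs lying in $H$ is $\pi_l(H)+o(1)$;*

*(iii) the fraction lying in $H$ and having label $y$ is $\frac{1+y\mu_l}2\pi_l(H)+o(1)$.*

*Proof.* Let $P_n$ be the empirical input law. For a fixed VC class, the relative deviation inequalities [4, Theorem 5.1] and Borel–Cantelli give, almost surely for large $n$ and all sets $S$ in the class,
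$$|P_n(S)-P(S)|\lesssim\sqrt{P(S)\log n/n}+\log n/n.\tag{5}$$
In particular, $P_n(B(x,t))\asymp t^d$ for $x\in\Omega$ and $h\lesssim t\le\operatorname{diam}\Omega$.

Let $z\in\Omega$ be farthest from the centers, at distance $R$. Comparing volumes gives $R\gtrsim h$. Let $s_l$ be the distance from $c_l$ to the nearest other center.

Since $c_l$ is the mean of its cluster, deleting it raises the average cost by at most $P_n(V_l)s_l^2$. Inserting $z$ then saves at least $R^2/2$ on each input in $B(z,R/4)$. Swap-stability gives
$$P_n(V_l)s_l^2\gtrsim R^{d+2}\quad\text{for every }l.\tag{6}$$
The open balls $B(c_l,s_l/2)$ are disjoint, so $\sum_l(P_n(V_l)+s_l^d)\lesssim1$. Applying (6) to the smallest summand gives $R\lesssim h$.

Thus $P_n(V_l)\lesssim h^d$ for every $l$, and (6) gives $s_l\gtrsim h$. The cell contains $\Omega\cap B(c_l,s_l/3)$, which by convexity contains a ball of radius $\gtrsim h$.

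Only boundedly many centers lie within $2R$ of $c_l$. Hence $V_l\cap H$ is the intersection of $\Omega$, a ball and boundedly many halfspaces. Apply (5) to these sets. The error is $o(1/k)$, and uniform continuity of the density completes (i) and (ii).

Given the inputs, there are polynomially many subsets of the form $\{i:x_i\in V_l\cap H\}$, counting all $k$ and $l$. By Hoeffding's inequality and Borel–Cantelli, the sum of $y_i-m(x_i)$ over each is eventually $O(\sqrt{N\log n})=o(N)$. This proves (iii). ∎

We use the coordinates $\xi=\Sigma_l^{-1/2}(x-b_l)$ on $V_l$. By (3) and (i), $\xi$ is bounded and the eigenvalues of $\Sigma_l$ are $\asymp h^2$. For affine $v$, put $|v|_l=\sup_{V_l}|v|$. Then
$$h\|v\|\lesssim|v|_l\lesssim\|v\|,\qquad|v|_l\asymp\int|v|\,d\pi_l.\tag{7}$$
Integrating (ii) over parallel halfspaces gives
$$\frac1{n_l}\sum_{x_i\in V_l}(1,\xi_i)(1,\xi_i)^\top=I+o(1).\tag{8}$$

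### A.3 Cells on Which CSVM Predicts One Class

We first show that the shared vector varies negligibly across a cell. Both lemmas below hold for large $n$ on the event of Lemma 8.

**Lemma 9.** *The solution of (1) satisfies $\|w\|=o(1/h)$.*

*Proof.* Put $\phi_\mu(t)=\frac{1+\mu}2(1-t)_++\frac{1-\mu}2(1+t)_+$. Integrating Lemma 8(iii) gives, for every affine $v$,
$$L_l(v)/n_l=\int\phi_{\mu_l}(v)\,d\pi_l+o(1)(1+|v|_l).\tag{9}$$
Since $\phi_{\mu_l}(t)\ge\beta|t|$, it follows from (7) that
$$|v|_l\lesssim1+L_l(v)/n_l.\tag{10}$$

Let $z_l$ minimize $L_l$. Then $L_l(z_l)\le L_l(0)=n_l$, so $|z_l|_l\lesssim1$ and $\|z_l\|\lesssim1/h$. We also have
$$\phi_{\mu_l}(t)-\phi_{\mu_l}(\operatorname{sgn}\mu_l)\ge\min(|\mu_l|,\beta)\,|t-\operatorname{sgn}\mu_l|.$$
Fix $a>0$. In cells with $|\mu_l|\ge a$, this inequality and (9) give $|z_l-\operatorname{sgn}\mu_l|_l=o(1)$, hence $\|z_l\|=o(1/h)$. By regularity, there are $O((a+h)k)$ other cells. Since $a$ is arbitrary, $\sum_l\|z_l\|^2=o(k/h^2)$.

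Compare the optimum of (1) with $(0,z_1,\dots,z_k)$ and with the zero solution. These comparisons give, respectively,
$$\sum_l\|w_l-w\|^2=o(k/h^2),\qquad\sum_lL_l(w_l)\le n.$$
By (7), (10) and Cauchy–Schwarz,
$$\|w\|\lesssim\int_\Omega|w(x)|\,dx\lesssim\frac1k\sum_l\big(|w_l|_l+\|w_l-w\|\big)=o(1/h).\qquad∎$$

By (3), a point with $\|\xi\|\le1$ is the center of a $\xi$-ball of radius $\rho-1$ inside the cell. Lemma 8(iii) therefore gives a constant $\delta>0$ such that every halfspace containing such a point holds at least $\delta n_l$ of the cell's examples of each label.

Define
$$(\bar y_l,g_l)=\frac1{n_l}\sum_{x_i\in V_l}y_i(1,\xi_i).$$
Call $V_l$ *locked* if $\|g_l\|<\bar y_l\le\delta$. This condition does not involve $\lambda$ or $C$.

**Lemma 10.** *If $V_l$ is locked and $w\ge0$ on $V_l$, then $w_l>0$ on $V_l$.*

*Proof.* All sums run over the cell. Let $q\in V_l$ be the point with $\xi=g_l/\bar y_l$. For affine $v$, we have $\sum_iy_iv(x_i)=n_l\bar y_lv(q)$. Therefore
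$$L_l(1-v)-L_l(1)\ge\sum_{y_i=1}v(x_i)_+-\sum_{y_i=-1}v(x_i)=n_l\bar y_lv(q)+\sum_{y_i=1}v(x_i)_-.$$
This is nonnegative if $v(q)\ge0$. It is also nonnegative if $v(q)<0$, because at least $\delta n_l\ge n_l\bar y_l$ positive examples satisfy $v(x_i)\le v(q)$. So the constant function $1$ minimizes $L_l$.

The vector $w_l$ is the image of $w$ under the proximal map of $CL_l$. This map is nonexpansive and fixes the constant $1$. By Lemma 9, $\|w_l\|\le\|w\|+2=o(1/h)$, so $w_l$ varies by $o(1)$ on the cell.

Suppose that $w_l(x)\le0$ at some $x\in V_l$. Then $w_l<1$ on $V_l$. The optimality conditions give
$$w_l=w+C\sum_i\alpha_iy_i\tilde x_i,$$
with $\alpha_i\in[0,1]$, and with $\alpha_i=1$ whenever $y_i=1$. For every $z\in V_l$, we have $\tilde z^\top\tilde x=\|\tilde x\|^2+O(h)>0$. Hence
$$w_l(x)\ge C\sum_iy_i\tilde x_i^\top\tilde x=Cn_l\bar y_l\,\tilde q^\top\tilde x>0,$$
a contradiction. ∎

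### A.4 Proof of Theorem 6

**Reduction to one ball.** By curvature, the zero set of $m_0$ contains $d+1$ affinely independent interior points of $\Omega$. Around them choose balls in $\Omega$ of a radius $r$ so small that no hyperplane meets them all. Every affine $w$ is then nonnegative or nonpositive throughout one of these balls.

There are finitely many balls, and the two signs are treated symmetrically. By Lemma 10, it suffices for $k\ge n^\kappa$ to fix one ball $D$ and prove
$$\sum_{\text{locked }V_l\subset D}\ \int_{V_l}m_-\,dP\gtrsim h^2+1/N.\tag{11}$$

Let $D'$ be the concentric ball of radius $r/2$. Take $r$ and then $\epsilon$ small. Let $F$ be $m_0$ plus any subseries of $\epsilon\theta$. On $D$, the gradient of $F$ is close to a fixed nonzero vector, and the zero set of $F$ is a Lipschitz graph passing within $r/4$ of the center. Integrating along that vector gives a constant $a>0$ such that
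$$\operatorname{vol}\{z\in B(x,t):F(z)\in J\}\asymp t^{d-1}|J|\tag{12}$$
for all $x\in D'$, $t\le r/2$ and intervals $J\subset[F(x)-at,F(x)+at]$. For small $\epsilon$, the problem $m$ also remains regular and curved.

Put $\gamma_l=\Sigma_l^{1/2}\nabla m(b_l)$ and $\sigma_l=\|\gamma_l\|$. For cells in $D$, we have $\sigma_l\asymp h$ and
$$m=\mu_l+\gamma_l^\top\xi+O(h^2)\quad\text{on }V_l.\tag{13}$$
Fix $1<\rho_1<\rho_2<\rho$. Call $V_l\subset D$ *critical* if $\rho_1\sigma_l\le\mu_l\le\rho_2\sigma_l$. The perturbation is used only to produce such cells.

**Lemma 11.** *Almost surely over the inputs and $\theta$, for all large $n$ and all $n^\kappa\le k\le n/\log^2n$, there are $\gtrsim h^{1-d}$ critical cells.*

*Proof.* Fix inputs satisfying Lemma 8(i). Put
$$j=\Big\lfloor\sqrt{\tfrac12\log_2(1/h)}\Big\rfloor,\qquad s=2^{-j},\qquad\eta=\epsilon2^{-j^2}.$$
Then $h=o(\eta)$ and $\eta=o(s)$.

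Condition on all levels of $\theta$ except level $j$, and consider $m$ with that level removed. On its zero set in $D'$, choose $M\asymp s^{1-d}$ points that are at least $5s$ apart in the maximum norm. Let $B_1,\dots,B_M$ be the balls of radius $s/2$ around them.

For each point, select the level-$j$ bump with the nearest center. The selected bumps have disjoint supports, and the $i$-th equals one on $B_i$. Condition also on all unselected coefficients. On $B_i$ we now have $m=F+\eta\omega_i$. Here $F$ is fixed and is $O(\eta)$ at the center of $B_i$, and the $\omega_i$ are independent and uniform on $[-1,1]$.

Let $T_i$ count the critical cells contained in $B_i$. By (12), there are $\gtrsim\eta s^{d-1}h^{-d}$ cells in $B_i$ with $|F(b_l)|\le\eta/2$. Since $\sigma_l$ does not depend on $\omega_i$, each is critical with probability $(\rho_2-\rho_1)\sigma_l/(2\eta)$. Thus $\mathbb ET_i\gtrsim(s/h)^{d-1}$.

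On the other hand, $|m|\lesssim h$ on critical cells, so (12) gives $T_i\lesssim(s/h)^{d-1}$ always. The $T_i$ are independent. By Hoeffding's inequality, $\sum_iT_i\gtrsim h^{1-d}$ except with probability $e^{-cM}$. Since $M\ge\exp(c'\sqrt{\log n})$, these probabilities are summable over $k$ and $n$. ∎

Fix the inputs and $\theta$, so that only the labels are random. Consider cells in $D$ with $|\mu_l|\lesssim h+N^{-1/2}$. By (8) and (13),
$$\mathbb E_y(\bar y_l,g_l)=(\mu_l,\gamma_l)+o(h+|\mu_l|).\tag{14}$$
The vector $Z_l=\sqrt{n_l}\,\big((\bar y_l,g_l)-\mathbb E_y(\bar y_l,g_l)\big)$ is a sum of independent terms of size $O(N^{-1/2})$, and its covariance is $I+o(1)$. By the Lindeberg theorem, it converges to a standard Gaussian along every sequence of such cells.

Let $O=\{(z_0,z):\|z\|<z_0<1\}$. This set is open and nonempty, so for large $n$,
$$\Pr(Z_l+v\in O)\gtrsim1\quad\text{uniformly over bounded }v.\tag{15}$$

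**The term $h^2$.** In a critical cell, (14) puts $\mathbb E_y(\bar y_l,g_l)$ in the convex cone $\{\|z\|<z_0\}$. If $Z_l\in O$, then $(\bar y_l,g_l)$ also lies in this cone and $\bar y_l=o(1)$, so the cell is locked. By (15), this has probability $\gtrsim1$.

By (3), the cell contains the cap
$$\{\|\xi\|<\rho,\ \gamma_l^\top\xi\le-(\rho+\rho_2)\sigma_l/2\}.$$
The cap has $P$-measure $\gtrsim h^d$, and (13) gives $-m\gtrsim h$ on it. Each locked critical cell therefore contributes $\gtrsim h^{d+1}$ to (11).

Labels in different cells are independent. By Lemma 11 and Chernoff's bound, the total contribution is $\gtrsim h^2$ except with probability $\exp(-ch^{1-d})$.

**The term $1/N$.** We may assume that $h\sqrt N$ is below a small constant, since otherwise $h^2\gtrsim1/N$. By (12), there are $\gtrsim h^{-d}N^{-1/2}\gtrsim h^{1-d}$ cells in $D$ on which
$$-3/\sqrt N\le m\le-1/\sqrt N.$$
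In these cells, $\sqrt{n_l}\,\mathbb E_y(\bar y_l,g_l)$ is bounded by (14). By (15), each is locked with probability $\gtrsim1$, and then contributes $\gtrsim h^dN^{-1/2}$. The total is $\gtrsim1/N$ except with probability $\exp(-ch^{1-d})$.

Since $h^{1-d}\ge n^{\kappa/2}$, both failure probabilities are summable over $k$ and $n$. Borel–Cantelli and Fubini prove (11) for almost every $\theta$. Finally, $h^2+1/N=k^{-2/d}+k/n\ge n^{-2/(d+2)}$.

**The case $k<n^\kappa$.** The prediction is constant on each region of an arrangement of at most $k^2$ hyperplanes. Near a curved point, and after a rotation, $\Gamma$ is the graph of a $C^2$ function $\varphi$ on a cube, with $|\partial_1^2\varphi|\gtrsim1$.

The signed distance from $(u,\varphi(u))$ to a hyperplane has the form $v^\top u+v_d\varphi(u)-b$, where $\|(v,v_d)\|=1$. If $|v_d|$ is below a small constant, its derivative in the direction $v/\|v\|$ is at least $1/2$. Otherwise, its second derivative in $u_1$ is bounded away from zero. In both cases, the set of $u$ where the distance is at most $t\le1$ has measure $\lesssim\sqrt t$.

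Take $t=ck^{-4}$ with $c$ small. Some point of the graph is then farther than $t$ from every hyperplane. The prediction is constant on the ball of radius $t$ around that point, so
$$\mathcal E(f)\gtrsim t^{d+1}\gtrsim n^{-4(d+1)\kappa}=n^{-2/(d+2)}.\qquad∎$$

### A.5 Proof of Theorem 7

Fix inputs satisfying Lemma 8(i) and (ii). Suppose that, at each $x$, a positive multiple of $f(x)$ equals $m(x)+\Delta(x)$ with $\mathbb E_y\Delta(x)^4\lesssim t^4$. Markov's inequality and a dyadic decomposition using $P(|m|\le s)\lesssim s$ give
$$\mathbb E_y\mathcal E(f)\lesssim\int|m|\min(1,t^4/m^4)\,dP\lesssim t^2.\tag{16}$$

(a) Here $N\asymp h^{-2}$. The optimality conditions are
$$w_l-w=C\sum_{x_i\in V_l}\alpha_iy_i\tilde x_i,\qquad\lambda w=\sum_l(w_l-w),$$
with $\alpha_i\in[0,1]$. They give $\|w\|\lesssim C$ and $\|w_l\|\lesssim1/n$, so every $\alpha_i$ equals one. For $x\in V_l$,
$$\frac{f(x)}{Cn_l\|\tilde x\|^2}=\bar y_l+O(h).$$
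Since $\mathbb E_y(\bar y_l-m(x))^4\lesssim h^4+N^{-2}$, inequality (16) applies with $t=h$, both to $f$ and to majority vote.

(b) Here $N\asymp h^{-4}$. We first solve (1) with the loss $(y_i-v(x_i))^2$. Let $z_l$ be the unpenalized least-squares fit in $V_l$, and put
$$\zeta_l=\frac1{n_l}\sum_{x_i\in V_l}(y_i-m(x_i))(1,\xi_i).$$
By (8), $z_l$ differs on $V_l$ from the tangent plane of $m$ at $b_l$ by $O(h^2+\|\zeta_l\|)$. Also $\mathbb E_y\|\zeta_l\|^4\lesssim h^8$. By Hoeffding's inequality, all $\|\zeta_l\|\le h$ except with probability $O(ke^{-c/h^2})=o(h^4)$. We work on this event, where (7) gives $\|z_l\|\lesssim1$.

By (7) and (8), the least eigenvalue of $G_l=\sum_{x_i\in V_l}\tilde x_i\tilde x_i^\top$ is $\gtrsim Nh^2\asymp h^{-2}$. The optimality conditions read
$$w_l-z_l=(I+2CG_l)^{-1}(w-z_l),\qquad w=\frac1{\lambda+k}\sum_lw_l.$$
Hence $\|w\|\lesssim1+h^2\|w\|$, so $\|w\|\lesssim1$ and $\|w_l-z_l\|\lesssim h^2$. It follows that $|f-m|\lesssim h^2+\|\zeta_l\|$ on $V_l$.

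In particular, $\sup_\Omega|f|<1$. The squared-loss and squared-hinge objectives therefore agree near this solution. By strict convexity, it is also the squared-hinge solution. Applying (16) on the event with $t=h^2$, and adding the probability of its complement, gives $\mathbb E_y\mathcal E(f)\lesssim h^4\asymp n^{-4/(d+4)}$. ∎

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

[2] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

[3] I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. arXiv:1905.01502.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] P. M. Gruber. Optimum quantization and its applications. *Advances in Mathematics*, 186:456–497, 2004.

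[6] Q. Gu and J. Han. Clustered support vector machines. In *AISTATS*, 2013.

[7] T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. arXiv:2003.06202.

[8] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13:541–559, 1995.

[9] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24(2):687–706, 1996.

[10] R. Rifkin, M. Pontil, and A. Verri. A note on support vector machine degeneracy. In *ALT*, 1999.
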